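# Restless bandits with imperfect binary feedback: failure of PCL-indexability and exact evaluation of the Whittle index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless projects with a positively correlated binary latent state and one-sided ACK/NACK feedback. Niño-Mora verified the three partial conservation laws (PCL) conditions for this model outside an intermediate range of thresholds. He conjectured that they hold everywhere, and made a companion conjecture for the time-average criterion. We disprove both conjectures. For every correlation and sensing quality, marginal work becomes negative when good spells are rare and discounting is light. This can happen arbitrarily close to either end of the intermediate range. We then prove that marginal work is always positive at the threshold itself and that the other two conditions always hold. The proof gives one explicit formula for the Whittle index, valid at every belief and under both criteria. The formula sums over a tree of preimages of the belief, which is finite on every Christoffel interval. Finally, the index increases strictly with the discount factor wherever it differs from the myopic index.

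## 1 Introduction

### 1.1 Background and motivation

In opportunistic spectrum access, a controller probes channels that alternate between a good and a bad state. An acknowledgement (ACK) earns a reward and certifies the good state. Its absence (NACK) may be caused by a sensing error. Whittle's policy [12] ranks such projects by the activation charge at which probing and resting are equally attractive. To use it, one must show that this charge is well defined and then compute it.

The PCL verification theorem of Niño-Mora [8] does both under three conditions, recalled in Section 3. Condition (PCLI1) requires positive marginal work. Condition (PCLI2) requires a continuous, nondecreasing marginal productivity (MP) index. Condition (PCLI3) is an integral identity. We determine which of these hold for all parameters in the ACK/NACK model.

### 1.2 Related work on indexability under imperfect feedback

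#### 1.2.1 Dynamic programming approaches

Liu and Zhao [5] solved the error-free case. With errors, Meshram, Manjunath and Gopalan [7] and Liu, Weber and Zhang [4] obtained results under parameter restrictions. In the notation of Section 2, the latter prove threshold optimality for $\beta\le 1/((2+\kappa)\rho)$ and indexability for $\beta\le1/2$.

#### 1.2.2 PCL approaches and closest work

Dance and Silander [1] verified the PCL conditions for Kalman-filter projects by describing threshold itineraries through Christoffel and Sturmian words. A time-average PCL framework is developed in [10].

The closest work is Niño-Mora [9]. Let $x^1<x^0$ be the fixed points of the NACK update and the passive update. That paper verifies the PCL conditions and gives finite formulas for the MP index at thresholds $z\le x^1$ and $z\ge x^0$. For $x^1<z<x^0$ it gives infinite series and extensive numerical tests. Its Conjecture 6.1 asserts (PCLI1)–(PCLI3) for all thresholds and parameters. Its Conjecture D.1 asserts the time-average versions of (PCLI1) and (PCLI2). It also observes numerically that the index increases with the discount factor.

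#### 1.2.3 Related techniques

Describing a value function through preimages of a policy's discontinuities goes back to Sondik's finitely transient policies [11]. Interchanging two consecutive actions is a classical device in search theory. For the related two-site moving-target problem, see MacPhee and Jordan [6] and Li's recent proof of threshold optimality [3]. That problem stops at detection, whereas our counterexample depends on the work done after an ACK. We also use the standard order-preserving lift of a map with a gap [2], and the renewal decomposition of [9].

### 1.3 Goals, approach, and contributions

We settle the two conjectures and obtain their intended consequences by another route.

**(C1)** We show that (PCLI1) fails under both criteria, for every correlation and sensing quality, once good spells are rare enough and discounting is light enough (Theorem 4.2). The threshold regimes of [9] cannot be widened by any fixed fraction of the intermediate range.

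**(C2)** We extend the explicit index formulas of [9] to every belief and to the time-average criterion (Theorem 5.2). We iterate the belief dynamics backward. The resulting series converge at rate $\beta\rho$, compared with the rate $\beta$ in the error bounds of [9].

**(C3)** For all parameters, we prove (PCLI1) on the diagonal and (PCLI2) under both criteria, and (PCLI3) under discounting. We identify the MP index with the Whittle index under both criteria (Theorem 5.2). The model can thus be threshold-indexable without being PCL-indexable.

**(C4)** We prove that the index is monotone in the discount factor (Theorem 5.6).

### 1.4 Organization of the paper

Sections 2 and 3 describe the model and its performance metrics. Section 4 presents the counterexamples, Section 5 evaluates the index, and Section 6 concludes. Appendices A and B contain the proofs.

## 2 The one-sided feedback model

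### 2.1 Belief dynamics

Whittle's relaxation separates the projects, so we consider a single one. Its latent state is a Markov chain on $\{0,1\}$, where $1$ is good. Write $q\triangleq p_{01}$, $p\triangleq p_{11}$ and $\rho\triangleq p-q$. An activation yields an ACK with probability $\kappa$ in the good state, and never in the bad state. Throughout,
$$0<q<p<1,\qquad 0<\kappa<1.$$
We normalize the ACK reward to $r=1/\kappa$, so activation at belief $x\in[0,1]$ earns $x$ in expectation. For general $r$, multiply the index by $r\kappa$.

An ACK resets the belief to $p$. A passive period and a NACK update it, respectively, by
$$\phi^0(x)\triangleq q+\rho x,\qquad \phi^1(x)\triangleq q+\rho\frac{(1-\kappa)x}{1-\kappa x}.$$
Both maps are increasing bijections from $[0,1]$ onto $[q,p]$. Define
$$P_0u=\widetilde P_0u\triangleq u\circ\phi^0,\qquad \widetilde P_1u(x)\triangleq(1-\kappa x)u(\phi^1(x)),\qquad P_1u(x)\triangleq\kappa x\,u(p)+\widetilde P_1u(x).$$
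Since $\kappa xp+(1-\kappa x)\phi^1(x)=\phi^0(x)$, these operators preserve affine functions, and $P_1=P_0$ on affine functions.

### 2.2 Words and no-ACK itineraries

For a finite binary word $u$, the map $\phi^u$ applies the updates from left to right. Thus $\phi^{10}=\phi^0\circ\phi^1$. For nonempty $u$, it has a unique fixed point $x^u$, to which its iterates converge monotonically. Moreover, $q<x^1<x^0=q/(1-\rho)<p$. See [9, Section 4.1 and Appendix C].

**Lemma 2.1 (Interchange identity).** *For every affine $e$ and $x\in[0,1]$,*
$$(\widetilde P_1P_0-P_0\widetilde P_1)e(x)=\kappa\big[(1-x)q\,e(p)-x(1-p)\,e(q)\big].\tag{1}$$
*Consequently, $\phi^{01}(x)<\phi^{10}(x)$.*

The *$z$-policy* activates when $x>z$. Its *itinerary* $\widetilde\sigma(x,z)$ is the infinite word of actions it takes from $x$ if no ACK occurs.

For $i/n\in(0,1)$ in lowest terms, the *Christoffel word* of rate $i/n$ has letters $\lfloor (j+1)i/n\rfloor-\lfloor ji/n\rfloor$ for $0\le j<n$. It has the form $0w1$, with $w$ a possibly empty palindrome. Its *Christoffel interval* is $[x^{01w},x^{10w})\subset(x^1,x^0)$. We use the following result of Dance and Silander [1, Corollary 13], as applied to this model in [9, Corollary C.4].

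**Proposition 2.2 ([1, 9]).** *If $0w1$ is a Christoffel word and $z\in[x^{01w},x^{10w})$, then*
$$\widetilde\sigma(\phi^0(z),z)=(1w0)^\infty,\qquad \widetilde\sigma(\phi^1(z),z)=(0w1)^\infty.$$

## 3 Restless bandit indexation

### 3.1 Performance metrics and PCL conditions

For $0<\beta<1$, let $F_\beta(x,z)$ and $G_\beta(x,z)$ be the expected discounted reward and number of activations under the $z$-policy from $x$. The marginal reward, marginal work and MP index are
$$f_\beta(x,z)\triangleq x+\beta(P_1-P_0)F_\beta(\cdot,z)(x),\qquad g_\beta(x,z)\triangleq 1+\beta(P_1-P_0)G_\beta(\cdot,z)(x),$$
$$m_\beta(z)\triangleq f_\beta(z,z)/g_\beta(z,z).$$
As in [9, Appendix D], the time-average metrics $f_1,g_1$ are the limits of $f_\beta,g_\beta$ as $\beta\uparrow1$, and $m_1(z)\triangleq f_1(z,z)/g_1(z,z)$. We have $g_\beta(z,z)=1$ and $m_\beta(z)=z$ at $z=0,1$. We also set $m_\beta(z)=z$ outside $[0,1]$. The PCL conditions are:

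- **(PCLI1)** $g_\beta(x,z)>0$ for all $x\in[0,1]$ and $z\in\mathbb R$.
- **(PCLI2)** $m_\beta$ is continuous and nondecreasing.
- **(PCLI3)** $F_\beta(x,z_2)-F_\beta(x,z_1)=\int_{(z_1,z_2]}m_\beta(z)\,G_\beta(x,dz)$ for all $x$ and $z_1<z_2$.

For an activation charge $\lambda$ and $\beta\in(0,1]$, the optimality equation is
$$V+\gamma=\max\{Q_0,Q_1\},\qquad Q_0\triangleq\beta P_0V,\quad Q_1(x)\triangleq x-\lambda+\beta P_1V(x),\tag{2}$$
with $V$ continuous and $\gamma$ constant. For $\beta<1$, the optimal value is $V+\gamma/(1-\beta)$. For $\beta=1$, the optimal average reward is $\gamma$. In both cases a policy that attains the maximum is optimal.

Following [8, 10], the project is *threshold-indexable with Whittle index $m$* if $m$ is nondecreasing and, for every $\lambda$, equation (2) has a solution with
$$\operatorname{sgn}\big(Q_1(x)-Q_0(x)\big)=\operatorname{sgn}\big(m(x)-\lambda\big),\qquad x\in[0,1].$$

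### 3.2 Renewal formulas

For a word $v$, let $\Gamma^v_t\triangleq\widetilde P_{v_0}\cdots\widetilde P_{v_{t-1}}1$. This is the probability of no ACK in the first $t$ periods under the actions $v$. It is affine and nonincreasing in the initial belief. For infinite $v$, put
$$T^v\triangleq\sum_{t\ge0}\beta^t\Gamma_t^v,\qquad W^v\triangleq\sum_{t\ge0}\beta^t\Gamma^v_tv_t.$$
Given $(x,z)$, define the words
$$A\triangleq1\,\widetilde\sigma(\phi^1(x),z),\qquad B\triangleq0\,\widetilde\sigma(\phi^0(x),z),\qquad C\triangleq\widetilde\sigma(p,z).$$
The next lemma recasts the renewal decomposition of [9] in a form that extends to $\beta=1$.

**Lemma 3.1 (Marginal metrics).** *For $\beta<1$,*
$$f_\beta(x,z)=\frac{T^B(x)-T^A(x)}{\beta\kappa T^C(p)},\qquad g_\beta(x,z)=W^A(x)-W^B(x)-\frac{W^C(p)}{T^C(p)}\big(T^A(x)-T^B(x)\big).\tag{3}$$
*The limits $f_1,g_1$ exist for all $x,z$. For $z<x^0$ they are given by (3) with $\beta=1$.*

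Appendix A.1 proves Lemmas 2.1 and 3.1.

## 4 Failure of marginal-work positivity

We construct pairs $(x,z)$ for which activating now merely advances one probe of an evenly spaced schedule. The less even schedule has a smaller chance of catching a good spell, by an amount of order $q$. Each ACK triggers a run of order $\log(1/q)$ activations. The loss of these runs outweighs the other effects, which are $O(q)$.

Let $\psi^a(y)\triangleq1+\rho(1-\kappa)^ay$, the limit of $\phi^a(qy)/q$ as $q\downarrow0$. Let $y^u$ be the fixed point of the corresponding composition $\psi^u$.

**Lemma 4.1 (Advancing one probe).** *Let $\beta=1$ and $z<x^0$. Suppose that $A=10v$ and $B=01v$, where $v=(w01)^\infty$ and $w$ is a palindrome. Let $n=|w|+2$, let $\alpha$ be the frequency of ones in $v$, and put*
$$Z^u\triangleq W^u-\alpha T^u,\qquad T_0\triangleq T^v(0),\qquad\delta\triangleq T^A(x)-T^B(x).$$
*Then $T_0\ge1/q$, and*
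$$g_1(x,z)=\alpha\kappa x+\kappa\big[(1-x)qZ^v(p)-x(1-p)Z^v(q)\big]-\frac{Z^C(p)}{T^C(p)}\,\delta,\tag{4}$$
$$\delta\ge\kappa T_0\Big\{(1-p)\big[(1-x)(1-q)^nq\,y^{10w}-x\big]-qx\Big\}.\tag{5}$$

**Theorem 4.2 (Failure of PCLI1).** *Fix $\rho,\kappa\in(0,1)$ and a Christoffel word $0w1$. There are $c>0$ and $q_0\in(0,1-\rho)$ with the following property. If $q<q_0$, $x=x^{01w}$, and $z$ lies in the nonempty interval $[\phi^{10w}(x),x^{10w})$, then*
$$g_1(x,z)\le-c\,q\log(1/q).$$
*Hence $g_\beta(x,z)<0$ for all $\beta$ close enough to $1$, and Conjectures 6.1 and D.1 of [9] are false.*

*Moreover, for every $\eta>0$, one can choose $w$ and $q$ so that these thresholds lie within $\eta(x^0-x^1)$ of $x^1$. The same holds with $x^0$ in place of $x^1$.*

The next instance is verified directly, without Proposition 2.2.

**Proposition 4.3 (An explicit counterexample).** *If $\rho=\kappa=1/2$ and $q=10^{-6}$, then*
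$$g_1(1.4q,\,1.68q)<-0.039\,q.$$

Appendix A.2 proves these three results. The offending beliefs lie in $[q,p]$, so restricting the state space to that invariant interval does not restore (PCLI1). The numerical tests in [9] used $q\ge0.05$ and $\beta\le0.99$, and so did not cover this instance.

## 5 Computing the index via the preimage tree

### 5.1 The tree and the index formula

For $k\in[q,p]$, let
$$\rho_k\triangleq\rho-\kappa(p-k)\in(0,\rho],\qquad k_0\triangleq\frac{k-q}{\rho},\qquad k_1\triangleq\frac{k-q}{\rho_k}.$$
Then $k_a$ is the preimage of $k$ under $\phi^a$, and
$$\widetilde P_0(\cdot-k)=\rho\,(\cdot-k_0),\qquad\widetilde P_1(\cdot-k)=\rho_k\,(\cdot-k_1).\tag{6}$$

Fix $z\in(0,1)$, and write $\underline z\triangleq\phi^1(z)$ and $\bar z\triangleq\phi^0(z)$. The *preimage tree* has root $z$, of weight $1$. A node $k$ of weight $\omega_k$ has

- a *passive child* $k_0\in[0,z)$, of weight $\beta\rho\,\omega_k$, if $q\le k<\bar z$;
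- an *active child* $k_1\in[z,1)$, of weight $\beta\rho_k\,\omega_k$, if $\underline z\le k<p$.

We denote nodes by their positions and count them with multiplicity. A node has two children exactly when it lies in $I\triangleq[\underline z,\bar z)$.

**Lemma 5.1 (Shape of the tree).** *Depth $n$ contains at most one node in $I$, and at most $n+1$ nodes in all. The tree is finite if $z<x^1$, if $z\ge x^0$, or if $z$ lies in a Christoffel interval.*

A node at depth $n$ has weight at most $(\beta\rho)^n$, so the weights are summable even for $\beta=1$. With $\chi_k\triangleq\mathbf 1_{\{q\le k<p\}}$, define
$$D\triangleq\sum_k\omega_k(1-\beta\rho\chi_k)\ge1-\beta\rho,\qquad\lambda_\beta(z)\triangleq\frac1D\sum_k\omega_k\big[k-\beta\chi_k(k-q)\big].\tag{7}$$

**Theorem 5.2 (Exact index under both criteria).** *For all admissible parameters and every $\beta\in(0,1]$, the following hold.*

*(a) For $z\in(0,1)$, we have $g_\beta(z,z)>0$, $g_\beta(z,z)\ge1-\beta$, and $m_\beta(z)=\lambda_\beta(z)$.*

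*(b) The function $m_\beta$ is continuous and strictly increasing, so (PCLI2) holds. For $\beta<1$, the function $G_\beta(x,\cdot)$ is nonincreasing and (PCLI3) holds.*

*(c) The project is threshold-indexable with Whittle index $m_\beta$.*

*(d) Restricting both sums in (7) to depths less than $n\ge1$ changes the ratio by at most $(n+1)(\beta\rho)^n/(1-\beta\rho)^3$.*

For example, take the illustrative instance $(q,\rho,\kappa,\beta)=(0.25,0.6,0.8,0.95)$ of [9] and the intermediate belief $z=0.4$. The tree has five nodes, at $0.4$, $0.25$, $0$, $0.625$ and $25/28$. Formula (7) gives exactly $m_\beta(0.4)=0.5425/1.189012$.

### 5.2 Policy evaluation and the optimality equation

By Theorem 4.2, the verification theorem of [8] cannot prove Theorem 5.2. We use the following two results instead.

Given an affine function $e$, attach $e$ to the root. If node $k$ carries $e_k$, attach $\beta\widetilde P_ae_k$ to its child $k_a$. Define
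$$K^e\triangleq\sum_ke_k\mathbf 1_{(k,1]},\qquad\ell_0^e\triangleq-\beta\sum_{k<q}P_0e_k,\qquad\ell_1^e\triangleq\sum_ke_k-\beta\sum_{k<p}P_0e_k,\qquad\mathcal Ae\triangleq\ell_1^e-\ell_0^e.$$
These series converge uniformly if $\beta<1$. For $h(x)\triangleq x-z$, equation (6) gives $h_k(x)=\omega_k(x-k)$. Hence for $e=h$ they also converge at $\beta=1$, and
$$K^h(x)=\sum_k\omega_k(x-k)^+,\qquad\mathcal Ah(x)=D\,\big(x-\lambda_\beta(z)\big).\tag{8}$$

**Lemma 5.3 (Policy evaluation).** *Suppose that $\beta<1$ or $e=h$. Then*
$$K^e-\beta P_0K^e=\ell_0^e\ \text{ on }[0,z],\qquad K^e-\beta P_1K^e=\ell_1^e\ \text{ on }(z,1],\tag{9}$$
$$\mathcal Ae(z)+\beta(P_1-P_0)K^e(z)=e(z),\tag{10}$$
$$\mathcal Ae(x)=e(x)+\beta\sum_{k\in I}\widetilde P_1e_k(x)-\beta\kappa x\sum_{\bar z\le k<p}e_k(p).\tag{11}$$

**Proposition 5.4 (Solution of the optimality equation).** *Let $\beta\in(0,1]$ and $\lambda=\lambda_\beta(z)$. There are $b\ge0$ and $\gamma$ such that $V(x)=bx+K^h(x)/D$ solves (2), and $Q_1(x)-Q_0(x)$ has the sign of $x-z$.*

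Appendices B.1–B.3 contain the proofs for Sections 5.1 and 5.2.

### 5.3 Dependence of the index on the discount factor

Start at belief $z$ and follow the $z$-policy from time $1$ onward. Let $\nu_t$ be the law of the time-$t$ belief after an active first period, minus its law after a passive first period. Put $\nu\triangleq\sum_{t\ge1}\beta^t\nu_t$.

**Lemma 5.5 (Convex ordering).** *If $\beta<1$ and $x^1<z<x^0$, then $\int u\,d\nu\ge0$ for every continuous convex function $u$.*

**Theorem 5.6 (Monotonicity in $\beta$).** *For $x^1<z<p$, the index $m_\beta(z)$ is strictly increasing in $\beta\in(0,1]$. For all other $z$ it equals $z$. Moreover, $\sup_z|m_1(z)-m_\beta(z)|=O(1-\beta)$.*

Both results are proved in Appendix B.4.

## 6 Conclusions

The ACK/NACK model is not PCL-indexable in general, because an earlier probe can reduce total expected work. The failure is confined to (PCLI1) off the diagonal. The MP index remains the Whittle index under both criteria, and (7) evaluates it exactly. We have not determined the exact parameter set on which (PCLI1) holds. Our counterexamples all have $x<z$, and we leave open whether marginal work can be negative for $x>z$.

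## Appendix A. Proofs for the counterexamples

### A.1 Proof details for Sections 2 and 3

**Proof of Lemma 2.1.** For affine $e$, we have $\widetilde P_1e(x)=P_0e(x)-\kappa x\,e(p)$. The left side of (1) therefore equals $\kappa[\phi^0(x)e(p)-x\,e(\phi^0(p))]$. Substituting $\phi^0(x)=(1-x)q+xp$ and $e(\phi^0(p))=(1-p)e(q)+p\,e(p)$ gives (1).

Now fix $x$ and take $e(y)=y-\phi^{01}(x)$. The left side of (1) is $(1-\kappa x)(\phi^{10}(x)-\phi^{01}(x))$. The right side is positive because $q<\phi^{01}(x)<p$. ∎

**Proof of Lemma 3.1.** Follow $v$ from belief $y$ until the first ACK time $\tau$, and then follow the $z$-policy. We have $\mathbb E\beta^{\tau+1}=1-(1-\beta)T^v(y)$. The resulting work and reward are therefore
$$W^v(y)+\big[1-(1-\beta)T^v(y)\big]G_\beta(p,z),\qquad\big[1-(1-\beta)T^v(y)\big]\Big(\frac1{\beta\kappa}+F_\beta(p,z)\Big).$$
Taking $(v,y)=(C,p)$ determines $G_\beta(p,z)$ and $F_\beta(p,z)$. Subtracting the case $(B,x)$ from the case $(A,x)$ gives (3).

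If $z<x^0$, runs of zeros in itineraries have bounded length. After time $0$, each activation succeeds with probability at least $\kappa q$. Hence $\Gamma_t$ decays geometrically, and (3) extends continuously to $\beta=1$.

If $z\ge x^0$, the set $[0,z]$ is absorbing and is entered after a bounded number of consecutive NACKs. The expected total number of activations is then bounded, so $F_\beta$ and $G_\beta$ have finite limits. ∎

### A.2 Proof details for Section 4

**Proof of Lemma 4.1.** The formula for $g_1$ in (3) is unchanged when $W$ is replaced by $Z$. Periods $0$ and $1$ contribute $\alpha\kappa x$ to $Z^A(x)-Z^B(x)$. The later periods contribute (1) with $e=Z^v$. This proves (4). In the same way,
$$\delta=-\kappa x+\kappa\big[(1-x)qT^v(p)-x(1-p)T^v(q)\big].\tag{12}$$
We have $T^v(q)\le T_0$. Also $T_0\ge1/q$, because $\Gamma^v_t(0)\ge(1-q)^t$.

To bound $T^v(p)$, start from belief $p$. With probability
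$$(1-p)\,p^s(1-\kappa)^{v_0+\dots+v_{s-1}},$$
the latent state is first bad at time $s$ and no ACK has occurred. With conditional probability at least $(1-q)^n$, it then stays bad until the next multiple of $n$. From there the expected remaining time is $T_0$. Since $p\ge\rho$,
$$T^v(p)\ge(1-p)(1-q)^nT_0\sum_{s\ge0}\rho^s(1-\kappa)^{v_0+\dots+v_{s-1}}.$$
By periodicity, the last sum is the fixed point of $\psi^{v_0}\circ\dots\circ\psi^{v_{n-1}}$. This composition applies the reversal of $w01$, which is $10w$. The sum therefore equals $y^{10w}$. Substituting in (12) and using $\kappa x\le\kappa xqT_0$ proves (5). ∎

**Proof of Theorem 4.2.** Lemma 2.1 gives $\phi^{10w}(x)>x$. Hence $x<\phi^{10w}(x)<x^{10w}$, and the interval is nonempty. Below, the positive constants $c_i$ depend only on $\rho,\kappa,w$, and $q$ is small.

*Step 1: the itineraries.* We claim that, for $y\in[x,z]$, the itineraries from $\phi^0(y)$ and $\phi^1(y)$ begin with $1w$ and $0w$, respectively.

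Consider the zeros first. We have $\phi^1(y)\le\phi^1(z)<z$. If $u0$ is a prefix of $w$, then Lemma 2.1 and Proposition 2.2 give
$$\phi^{01u}(y)\le\phi^{10u}(y)\le\phi^{10u}(z)\le z.$$

For the ones, choose $z'\in(z,x^{10w})$. By Proposition 2.2, the no-ACK orbit of $z'$ under the $z'$-policy follows $(01w)^\infty$. It thus converges to the periodic orbit of $x$ along that word. Consequently $\phi^0(x)\ge z'>z$, and $\phi^{01u}(x)\ge z'>z$ whenever $u1$ is a prefix of $w$. The claim follows, since $\phi^0(y)\ge\phi^0(x)$ and $\phi^{10u}(y)\ge\phi^{01u}(y)\ge\phi^{01u}(x)$.

The map $\phi^{01w}$ sends $[x,z]$ into itself, and $\phi^{10w}(x)\in[x,z]$. Hence $B=(01w)^\infty$ and $A=10w(01w)^\infty$. Lemma 4.1 therefore applies.

*Step 2: the delay $\delta$.* For each nonempty $u$, the ratio $x^u/q$ is bounded by $1/(1-\rho)$. Also $\phi^a(qy)/q\to\psi^a(y)$ uniformly on bounded sets. Thus $x^u/q\to y^u$ as $q\downarrow0$.

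Since $\psi^{10}-\psi^{01}=\rho\kappa>0$, we have $y^{10w}>y^{01w}$. The expression in braces in (5), divided by $q$, tends to $(1-\rho)(y^{10w}-y^{01w})>0$. As $T_0\ge1/q$, we obtain $\delta\ge c_1$.

*Step 3: the first two terms of (4).* Summation by parts gives
$$|Z^u|\le\sup_t\Big|\sum_{s\le t}(u_s-\alpha)\Big|.\tag{13}$$
So $|Z^v|\le n$. Since $x\le q/(1-\rho)$, the first two terms of (4) sum to at most $c_2q$.

*Step 4: the cycle after an ACK.* Let $\varphi$ be the no-ACK update of the $z$-policy. It maps $J\triangleq(\phi^1(z),\phi^0(z)]$ into itself. An orbit enters $J$ when it crosses $z$ downward. In particular, the periodic point $x$ belongs to $J$.

The map $(i,y)\mapsto(i+\mathbf 1_{\{y>z\}},\varphi(y))$ preserves the lexicographic order on $\mathbb Z\times J$. The only case needing a check compares $(i,y)$ with $(i+1,y')$, where $y>z\ge y'$. In that case
$$\varphi(y)\le\phi^{01}(z)<\phi^{10}(z)<\varphi(y').$$
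Since $(0,y)<(1,y')$ for all $y,y'\in J$, prefixes of equal length of two itineraries from $J$ have numbers of ones differing by at most one. Now compare with the itinerary of $x$. Every itinerary from $J$ has partial sums in (13) bounded by $n+1$, and has a one in every block of $2n$ letters.

The word $C$ consists of an initial run $1^L$ followed by an itinerary from $J$. Therefore
$$T^C(p)\le\frac{2n}{\kappa q},\qquad Z^C(p)\ge(1-\alpha)\sum_{t<L}\Gamma_t^C(p)-(n+1).$$
From $\phi^1(y)\ge\rho(1-\kappa)y$ and $z\le q/(1-\rho)$, we get $L\ge c_3\log(1/q)$. Also $\Gamma^C_t(p)\ge(1-p)(1-q)^t$, because the latent state may be bad throughout. Hence $Z^C(p)\ge c_4\log(1/q)$.

Equation (4) now gives $g_1(x,z)\le c_2q-c_5q\log(1/q)$, which proves the bound. The statement for $\beta$ near $1$ follows from Lemma 3.1.

*Step 5: the two ends.* The words $0w1$ with $w=1^j$ or $w=0^j$ are Christoffel words. As $j\to\infty$, we have $y^{10w}\to y^1$ in the first case and $y^{01w}\to y^0$ in the second. Since $y^1<y^0$ and $x^u/q\to y^u$, it suffices to take $j$ large and then $q$ small. ∎

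**Proof of Proposition 4.3.** Let $x=1.4q$ and $z=1.68q$. Here $\phi^0(y)=q+y/2$ and $\phi^1(y)=q+y/(4-2y)$.

For $y\in[x,z]$, we have $\phi^0(y)\ge1.7q>z$ and $\phi^{01}(y)\in[1.42q,1.47q]\subset[x,z]$. Every such $y$ therefore has itinerary $v=(01)^\infty$. Also
$$\phi^1(x)<z,\qquad\phi^{10}(x)\in[1.675q,1.676q],\qquad\phi^1(z)>x.$$
Thus $A=10v$, $B=01v$ and $C=1^Lv$. Since $\phi^{1^t}(p)\ge q+4^{-t}/2>z$ for $t\le9$, we have $L\ge10$.

Apply Lemma 4.1 with $w$ empty, so that $n=2$, $\alpha=1/2$ and $y^{10}=12/7$. We have $Z^v=0$, because $\Gamma^v_{2i}=\Gamma^v_{2i+1}$. Put $S=\sum_{t<L}\Gamma^C_t(p)\ge L\,\Gamma_L^C(p)$. Then $Z^C(p)=S/2$ and
$$T^C(p)\le S+\Gamma^C_L(p)\,T_0\le S\,(1+T_0/L).$$
Inequality (5) gives $\delta\ge0.078\,qT_0$. With $L\ge10$ and $T_0\ge10^6$, equation (4) yields
$$2g_1(x,z)\le0.7q-0.078q\,\frac{LT_0}{L+T_0}<(0.7-0.078\cdot9.99)\,q<-0.078\,q.\qquad∎$$

## Appendix B. Proofs for the index formula

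### B.1 The tree

**Proof of Lemma 5.1.** A node $k\ge\bar z$ with $k>x^1$ has at most one child, which is active and lies to its right. Its descendants form an increasing path. This path is finite because $\phi^1$ has no fixed point above $x^1$. Likewise, a node $k<\underline z$ with $k<x^0$ starts a finite decreasing path. If $z\ge x^0$ or $z<x^1$, the root is of one of these two kinds, and we are done.

If $x^1\le z<x^0$, every node outside $I$ is of one of these kinds. So the parent of a node in $I$ also lies in $I$. A passive child of $k$ lies in $I$ only if $k\ge\phi^{10}(z)$. An active child lies in $I$ only if $k<\phi^{01}(z)$. By Lemma 2.1 these conditions exclude each other. The nodes in $I$ therefore form a single path, which gives both counts.

Finally, let $z\in[x^{01w},x^{10w})$. Then $\phi^{01w}(z)\le z<\phi^{10w}(z)$. Hence some $k\in[\phi^{01}(z),\phi^{10}(z))\subset I$ satisfies $\phi^w(k)=z$. By Proposition 2.2, $\phi^u(k)>z$ when $u1$ is a prefix of $w$, and $\phi^u(k)<z$ when $u0$ is a prefix. So $k$ is a node. It has no child in $I$, and the tree is finite. ∎

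**Proof of Lemma 5.3.** The nodes below $z$ are exactly the passive children.

For $x\le z$, the term $\beta P_0(e_k\mathbf 1_{(k,1]})(x)$ equals $\beta P_0e_k(x)$ if $k<q$. It equals $e_{k_0}(x)\mathbf 1_{\{x>k_0\}}$ if $q\le k<\bar z$, and vanishes otherwise. Summing over $k$ gives the first identity in (9).

For $x\ge z$, the term $\beta P_1(e_k\mathbf 1_{(k,1]})(x)$ equals $\beta P_0e_k(x)$ if $k<\underline z$. It equals $\beta P_0e_k(x)-e_{k_1}(x)\mathbf 1_{\{x\le k_1\}}$ if $\underline z\le k<p$, and vanishes otherwise. On the same range,
$$K^e(x)=\sum_ke_k(x)-\sum_{j\text{ an active child}}e_j(x)\mathbf 1_{\{x\le j\}}-e(z)\mathbf 1_{\{x=z\}}.$$
Hence $K^e-\beta P_1K^e=\ell^e_1-e(z)\mathbf 1_{\{z\}}$ on $[z,1]$. This proves the second identity in (9). Comparing the two identities at $x=z$ proves (10).

For (11), write $\mathcal Ae=\sum_k(e_k-\beta\chi_kP_0e_k)$, and group each non-root term $e_j$ with its parent $k$. The group of $k$ sums to $\beta\widetilde P_1e_k$ if $k\in I$, to $-\beta\kappa x\,e_k(p)$ if $\bar z\le k<p$, and to zero otherwise. ∎

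We record two consequences of the formulas. First, $0\le k-\beta\chi_k(k-q)<1-\beta\rho\chi_k$ at every node, and the left inequality is strict at the root. So $\lambda_\beta(z)$ is a weighted average of numbers in $[0,1)$, and $0<\lambda_\beta(z)<1$. Second, for $z\ge x^0$ the tree is an active path. Equations (8) and (11) then recover the formula of [9]:
$$\lambda_\beta(z)=\frac{z}{1-\kappa\sum_{n\ge0}\beta^{n+1}\,\Gamma_n^{1^\infty}(p)\,\big(\phi^{1^n}(p)-z\big)^+}.\tag{14}$$

### B.2 Proof of Proposition 5.4

The slope of $\ell_0^h$ is nonpositive. Choose $b\ge0$ so that $\ell_0^h(x)/D+b(x-\beta\phi^0(x))$ is constant, and call this constant $-\gamma$. The function $V$ is convex, Lipschitz and nondecreasing, and it is strictly increasing on $[z,1]$. By (8), (9) and continuity,
$$V+\gamma=Q_0\ \text{ on }[0,z],\qquad V+\gamma=Q_1\ \text{ on }[z,1].\tag{15}$$
Thus $\Delta\triangleq Q_1-Q_0$ vanishes at $z$. It remains to show that $\Delta(x)$ has the sign of $x-z$, since (2) then follows.

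*Case 1: $z\ge x^0$.* All nodes are at least $z$, so $b=\gamma=0$ and $V=0$ on $[0,z]$. On that interval, $\Delta(x)=x-\lambda+\beta\kappa xV(p)$ is strictly increasing. For $x>z$, we have $\phi^0(x)<x$, and so $\Delta(x)=V(x)-\beta V(\phi^0(x))>0$.

*Case 2: $z\le x^1$.* All nodes are at most $z$. Write $V=V^++Y$, with $V^+$ affine and $Y(x)=D^{-1}\sum_k\omega_k(k-x)^+$. The interval $[z,1]$ is invariant under both actions, and $Y$ vanishes on it. So $\Delta(x)=x-\lambda$ there, which gives $\lambda=z$.

The identity $V^++\gamma=x-\lambda+\beta P_1V^+$ holds on $[z,1]$. Both sides are affine, so it holds everywhere. For $x<z$, it follows that
$$\Delta(x)=\beta(1-\kappa x)Y(\phi^1(x))-Y(x)<0,$$
because $\phi^1(x)>x$ and $Y$ is strictly decreasing on $[0,z]$.

*Case 3: $x^1<z<x^0$.* By (15),
$$V+\gamma=Q_0+\Delta\mathbf 1_{(z,1]}=Q_1-\Delta\mathbf 1_{[0,z]}.$$
In $\Delta=x-\lambda+\beta\kappa xV(p)+\beta\widetilde P_1V-\beta P_0V$, use the first expression in $\widetilde P_1V$ and the second in $P_0V$. This gives
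$$\Delta=E+\beta\widetilde P_1\big(\Delta\mathbf 1_{(z,1]}\big)+\beta P_0\big(\Delta\mathbf 1_{[0,z]}\big),\tag{16}$$
where
$$E(x)\triangleq x-\lambda-\beta\big(\phi^0(x)-\lambda\big)+\beta\kappa x\big(V(p)+\gamma\big)+\beta^2\big(\widetilde P_1P_0V-P_0P_1V\big)(x).$$
Since $\underline z<z<\bar z$, equation (16) gives $E(z)=0$.

For all but countably many $x$, the function $V$ is differentiable at $\phi^{10}(x)$ and $\phi^{01}(x)$. Let $e^{10}$ and $e^{01}$ be its tangent lines at these points. In the definition of $E$, replace $V$ by $e^{10}$ in $\widetilde P_1P_0V$ and by $e^{01}$ in $P_0\widetilde P_1V$, leaving $V(p)$ unchanged. The result is affine and tangent to $E$ at $x$. Evaluating it at $0$ gives
$$E(x)-xE'(x)=-(1-\beta)\lambda-\beta q+\beta^2\Big[\kappa q\big(e^{10}(p)-V(p)\big)+(1-\kappa q)\big(e^{10}-e^{01}\big)(\phi^1(q))\Big].$$

Convexity gives $e^{10}(p)\le V(p)$. By Lemma 2.1 and convexity, $e^{10}-e^{01}$ is nondecreasing. It is nonpositive at $\phi^{01}(x)$, and $\phi^{01}(x)\ge\phi^1(q)$. So the bracket is nonpositive.

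Therefore $(E(x)/x)'\ge\beta q/x^2$ almost everywhere. Since $E$ is Lipschitz, we can integrate from $z$. This shows that $E(x)\ge\beta q(x-z)/z$ for $x\ge z$. The reverse inequality holds for $0<x\le z$, and at $0$ by continuity. Thus $E(x)$ has the sign of $x-z$.

For $x>z$, the last term of (16) vanishes. Iterating (16) along the NACK orbit of $x$, until it enters $[0,z]$, expresses $\Delta(x)$ as a finite sum of positive terms. For $x<z$, the middle term vanishes. Iterating along the passive orbit, until it exceeds $z$, gives a finite sum of nonpositive terms whose first term is negative. ∎

### B.3 Proof of Theorem 5.2

In Steps 1–4 we assume $\beta<1$ and omit the subscript $\beta$.

*Step 1: the formula.* Given an affine $e$, let $u$ be the affine solution of $u-\beta P_0u=-\ell_0^e$. By (9), $K^e+u$ is the value of the $z$-policy when activation earns $\mathcal Ae$ and passivity earns zero. By (10), the corresponding marginal value at $z$ is $e(z)$.

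If $\mathcal Ae=0$, this marginal value is zero, so $e$ is a multiple of $h$. Then (8) forces $e=0$. Hence $\mathcal A$ is a bijection of the two-dimensional space of affine functions.

The solution of $\mathcal Ae=1$ has $e(z)=g(z,z)$, so $e=g(z,z)+ch$ for some constant $c$. Evaluate $\mathcal Ae=1$ at $\lambda(z)$, where $\mathcal Ah$ vanishes. We obtain
$$g(z,z)\cdot(\mathcal A1)\big(\lambda(z)\big)=1.\tag{17}$$
In particular, $g(z,z)\ne0$. Taking $e=h$ gives $f(z,z)-\lambda(z)g(z,z)=0$. Thus $m(z)=\lambda(z)$.

*Step 2: continuity, monotonicity and indexability.* Let $\Delta^*(x;\lambda)$ be $Q_1(x)-Q_0(x)$ computed from the optimal value. It is jointly continuous, by the contraction property of the Bellman operator. For every real $z$,
$$\operatorname{sgn}\Delta^*(x;m(z))=\operatorname{sgn}(x-z).\tag{18}$$
For $z\in(0,1)$ this is Proposition 5.4. For other $z$, the optimal value at charge $z$ is affine, so $\Delta^*(x;z)=x-z$. By (18), $m$ is injective on $(0,1)$.

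Suppose that $z_n\to z\in(0,1)$ and $m(z_n)\to\lambda'$. By (18), $\Delta^*(\cdot;\lambda')$ is nonpositive below $z$ and nonnegative above $z$. So it vanishes at $z$, and the $z$-policy is optimal at charge $\lambda'$. It follows that $f(z,z)-\lambda'g(z,z)=0$, and hence $\lambda'=m(z)$. Since $m$ is bounded on $(0,1)$, this proves continuity.

Formula (7) gives $m(z)=z$ near $0$ and $1$. So $m$ is a strictly increasing bijection of $\mathbb R$. Now (18) proves (c).

*Step 3: (PCLI3).* Let $z<z'$. The $z$-policy is optimal at charge $m(z)$, and the $z'$-policy is optimal at charge $m(z')$. Hence
$$m(z)\big[G(x,z)-G(x,z')\big]\le F(x,z)-F(x,z')\le m(z')\big[G(x,z)-G(x,z')\big].$$
As $m(z)<m(z')$, the function $G(x,\cdot)$ is nonincreasing.

Only finitely many beliefs can be reached from $x$ in a given number of periods. Therefore $G(x,\cdot)$ is right-continuous, and $G(x,z-)$ is the work of the policy that is active on $[z,1]$. Summing the displayed bounds over finer and finer partitions, and using the continuity of $m$, gives (PCLI3).

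*Step 4: diagonal marginal work.* The policy that is active on $[z,1]$ differs from the $z$-policy only at $z$. So $G(z,z-)-G(z,z)$ equals $g(z,z)$ times that policy's expected discounted number of visits to $z$, which is at least one. Step 3 then gives $g(z,z)\ge0$, and (17) gives $g(z,z)>0$.

Take $e=1$ in (11). Let $k$ be a node at depth $n$, and let $u$ be the word leading from $k$ to the root. Then $e_k=\beta^n\Gamma_n^u\ge0$, and $\widetilde P_1e_k\le\beta^n(1-\kappa q)^{|u|_1}$, where $|u|_1$ counts the ones in $u$. By (11) and (17),
$$\frac1{g(z,z)}\le1+\sum_{k\in I}\beta^{n+1}(1-\kappa q)^{|u|_1}.$$
By Lemma 5.1 there is at most one term for each $n$. The right side is thus at most $1/(1-\beta)$.

The right side is also bounded uniformly in $\beta$. For $z\ge x^0$ the sum is empty. For $z<x^0$, the runs of zeros in the words $u$ have bounded length, so the terms decay geometrically in $n$. Hence $g_1(z,z)>0$.

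*Step 5: the time-average criterion.* The node positions do not depend on $\beta$. By Lemma 5.1, both sums in (7) are Lipschitz in $\beta\in(0,1]$, uniformly in $z$. Also $D\ge1-\rho$. Thus
$$\sup_z|\lambda_\beta(z)-\lambda_1(z)|=O(1-\beta).\tag{19}$$
Together with Step 4, this gives $m_1=\lambda_1$. It also shows that $m_1$ is continuous and nondecreasing. By (14), $m_1$ is strictly increasing on $[x^0,1]$.

Suppose that $m_1(z)=m_1(z')$ with $z,z'\in(0,x^0)$. Proposition 5.4 supplies solutions $(V,\gamma)$ and $(\widehat V,\widehat\gamma)$ of (2) at the same charge. Both $\gamma$ and $\widehat\gamma$ equal the optimal average reward. The bounded function $V-\widehat V$ is therefore subharmonic under the $z$-policy and superharmonic under the $z'$-policy.

Under either policy an ACK occurs almost surely. Optional stopping at the resulting visit to $p$ shows that $V-\widehat V$ is everywhere both at most and at least its value at $p$. So the two solutions have the same $Q_1-Q_0$, and $z=z'$.

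Thus $m_1$ is a strictly increasing bijection. Proposition 5.4 gives (c) for $\lambda\in(0,1)$. For other charges, (2) has an affine solution, with $Q_1-Q_0=x-\lambda$.

*Step 6: truncation.* The ratio (7) is a weighted average of numbers in $[0,1]$, with total weight $D\ge1-\beta\rho$. The omitted weight is at most
$$\sum_{j\ge n}(j+1)(\beta\rho)^j\le\frac{(n+1)(\beta\rho)^n}{(1-\beta\rho)^2}.$$
Dividing by $D$ proves (d). ∎

### B.4 Proof details for Section 5.3

Write $g=g_\beta(z,z)>0$ and $\lambda=m_\beta(z)>0$. For a signed measure $\mu$, write $\mu(u)=\int u\,d\mu$.

**Proof of Lemma 5.5.** The measure $\nu$ annihilates affine functions, because $P_1=P_0$ on them. It therefore suffices to show that
$$U(k)\triangleq\nu\big((k-\cdot)^+\big)=\nu\big((\cdot-k)^+\big)\ge0,\qquad k\in[0,1].$$
All visited beliefs lie in $[\underline z,p]$, so $U$ vanishes outside $(\underline z,p)$. Until the first ACK, they lie in $[\underline z,\bar z]$.

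*Step 1: a recursion for $U$.* Split $\nu=\mu_0+\mu_1$, where
$$\mu_0\triangleq\nu|_{[0,z]}-\delta_z,\qquad\mu_1\triangleq\nu|_{(z,1]}+\delta_z,$$
and $\delta_z$ is the point mass at $z$. Then $\nu(u)=\beta\mu_0(P_0u)+\beta\mu_1(P_1u)$. The measure $\mu_1$ has mass $g$ and first moment $f_\beta(z,z)=\lambda g$. The mass and first moment of $\mu_0$ are their negatives.

Put $H(k)\triangleq\mu_1((k-\cdot)^+)$. Then
$$H=0\ \text{ on }[0,z],\qquad H(k)=U(k)+g\,(k-\lambda)\ \text{ on }[z,1].\tag{20}$$
Using (6) and $\rho k_0=\rho_kk_1$, we obtain
$$U(k)=\beta\rho\,U(k_0)+\beta\rho_kH(k_1),\qquad\underline z\le k\le\bar z,\tag{21}$$
$$U(k)=\beta\kappa\lambda g\,(p-k)+\beta\rho_kU(k_1),\qquad\bar z\le k\le p.\tag{22}$$
In (22) we have $k_1>k$. Iterating it shows that $U\ge0$ on $[\bar z,1]$.

*Step 2: $H$ is nondecreasing on $[\bar z,1]$.* The right derivative of $H$ at $k$ is $\mu_1([0,k])$. This is the marginal discounted number of activations made at beliefs at most $k$. For $k\ge\bar z$, every activation up to the first ACK is counted. As in Lemma 3.1 with $x=z$,
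$$\mu_1([0,k])=W^A(z)-W^B(z)+(1-\beta)\big(T^B(z)-T^A(z)\big)\,G^{\le k},$$
where $G^{\le k}\ge0$ is the expected discounted number of such activations from $p$.

Since $f_\beta(z,z)=\lambda g>0$, equation (3) gives $T^B(z)>T^A(z)$. It also gives
$$\lambda\big(W^A(z)-W^B(z)\big)=\frac{T^B(z)-T^A(z)}{T^C(p)}\Big(\frac1{\beta\kappa}-\lambda W^C(p)\Big).$$
The $z$-policy is optimal at charge $\lambda$, so its net value from $p$ is nonnegative. Hence its charge per cycle, $\lambda W^C(p)$, is at most the ACK reward $1/\kappa$. So $W^A(z)>W^B(z)$, and $\mu_1([0,k])>0$.

*Step 3: $U$ is nondecreasing on $[\underline z,\bar z]$.* The functions $U$ and $H$ are Lipschitz. Let $N_0$ and $N_1$ be the negative variations of $U$ on $[\underline z,z]$ and $[z,\bar z]$. Let $\widehat H(k)$ be the negative variation of $H$ on $[z,k]$. By (20) and Step 2, $0\le\widehat H\le N_1$.

On $[\underline z,\bar z]$, write
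$$\rho_kH(k_1)=\rho_k(H+\widehat H)(k_1)-\rho_k\widehat H(k_1).$$
Both terms on the right are products of nonnegative nondecreasing functions of $k$. So the left side has negative variation at most $\rho N_1$. Since $k_0\le z$, the function $k\mapsto U(k_0)$ has negative variation at most $N_0$.

Equation (21) now gives $N_0+N_1\le\beta\rho(N_0+N_1)$. Hence $N_0=N_1=0$. As $U(\underline z)=0$, we conclude that $U\ge0$ everywhere. ∎

**Proof of Theorem 5.6.** The uniform bound is (19). For $z\le x^1$, Case 2 of Appendix B.2 gives $m_\beta(z)=z$. For $z\ge x^0$, the assertions follow from (14).

Let $x^1<z<x^0$ and $\beta<1$. Put $d_t\triangleq\nu_t\big((\cdot-\lambda)\mathbf 1_{(z,1]}\big)$. The measures $\nu_t$ do not depend on $\beta$. Differentiating the power series $f_\beta(z,z)$ and $g_\beta(z,z)$ gives
$$g\,\beta\,\frac{\partial m_\beta(z)}{\partial\beta}=\sum_{t\ge1}t\beta^td_t=\sum_{s\ge1}\sum_{t\ge s}\beta^td_t=\sum_{s\ge1}\beta^s\nu_s(V)=\frac1D\sum_k\omega_kU(k).$$
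Here $V$ is the function in Proposition 5.4, which equals the net value of the $z$-policy up to a constant. By Lemma 5.5 and (20), the last expression is at least $U(z)/D=g(\lambda-z)/D$.

Finally, $Q_1(z)=Q_0(z)$ gives $\lambda-z=\beta(P_1-P_0)V(z)$. This is positive by Jensen's inequality, because the convex function $V$ has a kink at $z\in(\underline z,p)$. So $m_\beta(z)$ is strictly increasing on $(0,1)$, and on $(0,1]$ by (19). ∎

## References

[1] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research* 20, 2019. arXiv:1703.10010.

[2] J. P. Keener. Chaotic behavior in piecewise continuous difference equations. *Transactions of the American Mathematical Society* 261, 1980.

[3] Y. Li. A proof of Ross's conjecture for two-site moving-target search. arXiv:2608.09368, 2026.

[4] K. Liu, R. Weber and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. *Mathematical Methods of Operations Research*, 2024. arXiv:2108.03812.

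[5] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Transactions on Information Theory* 56, 2010.

[6] I. M. MacPhee and B. P. Jordan. Optimal search for a moving target. *Probability in the Engineering and Informational Sciences* 9, 1995.

[7] R. Meshram, D. Manjunath and A. Gopalan. On the Whittle index for restless multiarmed hidden Markov bandits. *IEEE Transactions on Automatic Control* 63, 2018.

[8] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Mathematics of Operations Research* 45(2), 2020.

[9] J. Niño-Mora. Restless bandits with imperfect binary feedback: PCL-indexability analysis and computation. arXiv:2606.11192, 2026.

[10] J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

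[11] E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. *Operations Research* 26, 1978.

[12] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* 25A, 1988.
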